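# The price of an unknown centre in bidirectional deterministic finite automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a language has no DFA with $n$ states, then $O(n^2)$ words prove it. Active learning and conformance testing rest on this fact. In this paper, we study what remains of it for bidirectional deterministic finite automata (biDFAs) when no centre function is given. We present a polynomial-time algorithm that, given $n$ and a teacher for an arbitrary language, returns either a biDFA with $O(n^3\log^2 n)$ states or polynomially many words on which every $n$-state biDFA makes a mistake. We then show that a polynomial loss is unavoidable: the exponent 3 cannot be replaced by any exponent below $3/2$. Consequently, a learner without a centre oracle needs hypotheses polynomially larger than its target, and no analogue of the W-method is efficient. Finally, we show that biDFA minimisation is NP-hard to approximate within almost polynomial factors, even for finite languages given as DFAs.

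## 1 Introduction

The practical success of DFA inference depends on the size of a minimal DFA being visible in a small amount of data. By the Myhill-Nerode theorem, a language without an $n$-state DFA has $n+1$ pairwise distinguishable prefixes. Because of this, the hypotheses of $L^*$ never outgrow the target [1], and the W-method certifies a hypothesis against all systems of the same size with polynomially many tests [3].

A biDFA reads its input from both ends, and each state decides which end is read next. The point where the two heads meet defines a centre function. Dieck and Verwer carried the Myhill-Nerode theorem [4], $L^*$ and the W-method [5] over to biDFAs, in each case relative to a fixed centre function. A black box does not reveal a centre function. They therefore ask for a way of choosing it that comes with guarantees, in particular on regular languages, and whether exact identification from samples can be adapted [5].

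In this paper, we show that not knowing the centre costs a polynomial increase in size. There are three main results.

1. For every language and every $n$, either there is a biDFA with $O(n^3\log^2 n)$ states, or polynomially many words rule out all $n$-state biDFAs, whatever their centre functions. One of the two can be found in polynomial time from membership and equivalence queries (Theorem 1).
2. There are finite languages that need more than $n^{3/2-\varepsilon}$ states, although ruling out $n$ states takes $2^{n^{\Omega(1)}}$ words (Theorem 2). This gives unconditional exponential lower bounds for learning with small hypotheses, for complete test suites and for exact identification from samples.
3. Given an $m$-state DFA, it is NP-hard to approximate the size of the smallest equivalent biDFA within a factor $2^{(\log m)^{1-\varepsilon}}$ (Theorem 3).

### 1.1 Related work

The language theory of deterministic biautomata was developed by Jirásková and Klíma [11]. Dieck and Verwer proved that minimisation is NP-hard [4], and that it is in P once the centre function is fixed [5]. Zakharov gave a polynomial-time equivalence test for deterministic biautomata [17]. Table 1 compares the two settings.

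| | Centre function fixed [5] | Centre function unknown |
|---|---|---|
| Hypothesis size for learning an $n$-state target with polynomially many queries | at most $n$ | **$O(n^3\log^2 n)$ suffices, $n^{3/2-\varepsilon}$ does not** |
| Complete test suite, no extra states | polynomial | **exponential** |
| Minimisation | in P | NP-hard [4], **also within a factor $2^{(\log m)^{1-\varepsilon}}$** |

Table 1. The effect of the centre function. Bold entries are proved here.

The closest earlier work on learning an unknown head schedule is by Yokomori [16], who learns deterministic two-tape automata in polynomial time. His hypotheses are nondeterministic, and his bounds depend on the length of the counterexamples. For our purposes the hypotheses must be biDFAs whose size is bounded in terms of $n$ alone. In a related setting, Sieling showed that the best variable order of an OBDD cannot be approximated within any constant factor unless P = NP [15].

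We borrow several general techniques. The link between query complexity and small refuting samples is due to Hegedüs [8] and Hellerstein et al. [9], and our adversary argument follows Angluin [2]. The algorithm uses multiplicative weight updates in the style of Littlestone [13], region growing [12,7], and the counterexample processing of Rivest and Schapire [14].

## 2 Background

We write $\lambda$ for the empty word and $w^R$ for the reversal of $w$. Logarithms have base 2.

**Definition 1 (biDFA [4]).** A biDFA is a tuple $B=(Q_l,Q_r,\Sigma,\delta,q_\lambda,F)$ with disjoint finite sets $Q_l,Q_r$ of states. In a state of $Q_l$ it removes the first unread letter of its input, and in a state of $Q_r$ it removes the last one. It then changes state according to $\delta$. It starts in $q_\lambda$ and accepts if it is in $F$ when no letter is left.

We write $L(B)$ for the language of $B$ and $L_q$ for the language accepted from a state $q$. The least number of states of a biDFA for $L$ is $\mathrm{size}(L)$, which is $\infty$ if there is no such biDFA.

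**Definition 2 (Refutation).** A finite set of words *refutes size $n$* for $L$ if every biDFA with at most $n$ states disagrees with $L$ on one of these words.

A *context* is a pair of words $\kappa=(u,v)$. We put $|\kappa|=|u|+|v|$ and $\kappa[e]=uev$. Contexts grow inwards: $\kappa\cdot_l a=(ua,v)$ and $\kappa\cdot_r a=(u,av)$. The *residual* of $L$ at $\kappa$ is $L/\kappa=\{e \mid \kappa[e]\in L\}$.

To *run $B$ on $(u,v)$*, we let it take letters from the front of $u$ and the back of $v$ until it asks for a side that is used up. The context is *on the run* of $B$ if both sides are used up at that point. In this case $L(B)/(u,v)=L_q$, where $q$ is the state reached. These contexts are exactly the words split at the centre defined by $B$.

Any short context can be extended on a suitable side so that few residuals occur before the run is met.

**Lemma 1.** *Let $B$ have at most $n$ states and let $s$ be a context with $|s|<n$. There is a side $d\in\{l,r\}$ with the following property. Consider all contexts $s\cdot_d a_1\cdots\cdot_d a_j$ with $j\ge1$ such that none of $s\cdot_d a_1,\ \dots,\ s\cdot_d a_1\cdots\cdot_d a_j$ is on the run of $B$. Then $L(B)$ has at most $n(n-1)$ different residuals at these contexts.*

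*Proof.* Let $s=(u,v)$, and let $d$ be the side that $B$ asks for when its run on $s$ stops. By symmetry, assume $d=r$. When a letter is added on the right, $B$ reads it and then possibly some further letters of $u$. If $u$ is then used up, the new context is on the run. Otherwise $B$ stops again in a state of $Q_r$.

By induction, on each of the contexts considered, $B$ stops in some state $q$ with the right side used up and a nonempty suffix $z$ of $u$ unread. The residual is $\{e\mid ze\in L_q\}$. There are at most $n(n-1)$ pairs $(q,z)$. □

## 3 The algorithm

The algorithm receives a number $n\ge2$ and a teacher for an arbitrary language $L\subseteq\Sigma^*$. The teacher answers membership queries and equivalence queries for biDFAs. We fix
$$K=2n^2,\qquad R=\lceil 4n\log(4K^2)\rceil,\qquad W=4KR.$$

The idea is to put weight on contexts that might represent states of a small biDFA. From each of them we explore to the left only, and separately to the right only, until the weight met along the way reaches $K$. If both explorations find many residuals, then by Lemma 1 one of them has crossed the run of any small biDFA, and we increase the weights along the way. Otherwise, we assemble a hypothesis from the small explorations.

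**Rows.** The algorithm keeps a set $E$ of extensions, initially $\{\lambda\}$. The *row* of a context $\kappa$ is $\mathrm{row}(\kappa)=(L/\kappa)\cap E$. The *table* consists of the words $\kappa[e]$, where $e\in E$ and $\kappa$ is a context whose row has been needed so far. If $B$ agrees with $L$ on the table, then two such contexts with the same residual in $L(B)$ have the same row.

**Shortening.** For $\kappa=(u,v)$, let the subcontext $\kappa_{i,j}$ consist of the first $i$ letters of $u$ and the last $j$ letters of $v$. We form a graph on the pairs $(i,j)$ with two kinds of edges.

- Edges of length 1 lead from $(i,j)$ to $(i+1,j)$ and to $(i,j+1)$. Each is labelled with the letter it adds and its side.
- *Jumps* of length 0 lead from $(i,j)$ to every other pair $(i',j')$ with $i'\ge i$, $j'\ge j$ and $\mathrm{row}(\kappa_{i,j})=\mathrm{row}(\kappa_{i',j'})$.

Take a shortest path from $(0,0)$ to $(|u|,|v|)$, breaking ties in a fixed way. Its labels spell a context, which we call $\mathrm{sh}(\kappa)$.

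**Lemma 2.**

1. *If $\kappa$ is on the run of a biDFA that has at most $n$ states and agrees with $L$ on the table, then $|\mathrm{sh}(\kappa)|<n$.*
2. *If $\mathrm{row}(\mathrm{sh}(\kappa))\ne\mathrm{row}(\kappa)$, then membership queries yield an extension that separates two subcontexts of $\kappa$ with equal rows.*

*Proof.* For 1., follow the run and always jump to the last occurrence of the current state. This uses at most $n-1$ edges of length 1.

For 2., let $e\in E$ separate $\mathrm{sh}(\kappa)$ from $\kappa$. For a node $\nu$ of the chosen path, let $\pi_\nu$ be the context spelled after $\nu$, and consider the word $\kappa_\nu[\pi_\nu[e]]$. It equals $\mathrm{sh}(\kappa)[e]$ at the first node and $\kappa[e]$ at the last one. It does not change along edges of length 1. Hence its membership in $L$ changes along some jump from a node $\nu$, and $\pi_\nu[e]$ separates the two ends of that jump. □

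**Weights and trees.** The algorithm keeps a *pool* $\Pi$ of contexts with positive rational weights. The weight $w(r)$ of a row $r$ is the total weight of the pool contexts with this row, rounded down. The *sources* are $(\lambda,\lambda)$ and the contexts $\mathrm{sh}(\kappa)$ for $\kappa\in\Pi$.

For each source $s$ and side $d$ there is a tree $T(s,d)$ of contexts, in which the children of a node $\alpha$ have the form $\alpha\cdot_d a$. Every node has an integer *cost*. Initially, the tree consists of $s$ with cost 0. Trees are retained, even if $s$ stops being a source, until they are explicitly reset.

The *branch* of a node consists of the node and its ancestors, without the root. A tree is *full* if its nodes have at least $K$ different rows. Algorithm 1 shows the main routine.

> **Algorithm 1: Construct or refute**
>
> **input:** a teacher for $L$ and a number $n\ge2$
> **output:** a biDFA for $L$, or a set of words that refutes size $n$
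>
> Start with $E=\{\lambda\}$ and $\Pi=\emptyset$. Repeatedly execute the first rule that applies.
>
> **Drop.** If $|\mathrm{sh}(\kappa)|\ge n$ for some $\kappa\in\Pi$, remove $\kappa$ from $\Pi$.
>
> **Repair.** If $\mathrm{row}(\mathrm{sh}(\kappa))\neq\mathrm{row}(\kappa)$ for some $\kappa\in\Pi$, add the extension from Lemma 2 to $E$.
>
> **Grow.** Suppose that $s$ is a source, $T(s,d)$ is not full, $\alpha$ is one of its nodes and $a\in\Sigma$. Put $\beta=\alpha\cdot_d a$ and $\gamma=\mathrm{cost}(\alpha)+w(\mathrm{row}(\beta))$. If $\gamma<K$ and no node of this tree with the row of $\beta$ has cost at most $\gamma$, insert $\beta$ if necessary and set its cost to $\gamma$.
>
> **Promote.** If both trees of some source are full, do the following.
> 1. Choose $K$ nodes with different rows in each of the two trees, and take their $2K$ branches.
> 2. Add every context on these branches that is not in $\Pi$ to $\Pi$, with weight $1/(2K)$.
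> 3. Multiply the weight of every $\kappa\in\Pi$ by $1+p(\kappa)$, where $p(\kappa)$ is the fraction of the $2K$ branches that contain a node with the row of $\kappa$.
> 4. Reset all trees. If this was promotion number $R+1$, return the table.
>
> **Query.** Build a hypothesis $H$ with Algorithm 2 and ask an equivalence query. If $H$ is correct, return it. Otherwise process the counterexample.

**Building a hypothesis.** When Query is reached, every source has a tree that is not full, and every row of positive weight is the row of a source. For such a tree, let $\varphi(r)$ be the least cost of a node with row $r$, and let $\alpha_r$ be a node that attains it. If there is no such node, put $\varphi(r)=\infty$.

> **Algorithm 2: Build a hypothesis**
>
> Initially no row is *finished*, and only $\mathrm{row}(\lambda,\lambda)$ is *pending*. While some row is pending, do the following.
>
> 1. Choose a source $s$ with this row, taking $(\lambda,\lambda)$ the first time, and a tree $T(s,d)$ that is not full.
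> 2. For $\rho=1,\dots,K$, let $I_\rho$ be the set of unfinished rows $r$ with $\varphi(r)<\rho$. Let $D_\rho$ be the set of rows $\mathrm{row}(\alpha_r\cdot_d a)$, for $r\in I_\rho$ and $a\in\Sigma$, that are not finished, not pending and not in $I_\rho$. Put $V_\rho=|D_1|+\dots+|D_\rho|$.
> 3. Choose $\rho$ that minimises $|D_\rho|/V_\rho$, reading $0/0$ as 0.
> 4. Make each $r\in I_\rho$ finished and no longer pending, with orientation $d$ and access context $\mathrm{acc}(r)=\alpha_r$. Make the rows in $D_\rho$ pending.

The states of $H$ are the finished rows. A state $r$ with orientation $d$ moves on the letter $a$ to $\mathrm{row}(\mathrm{acc}(r)\cdot_d a)$. This row is finished, since no row is pending at the end. A state is accepting if it contains $\lambda$. The initial state is $\mathrm{row}(\lambda,\lambda)$, and we take $(\lambda,\lambda)$ as its access context.

**Processing a counterexample.** Let $r_i$ be the state of $H$ after $i$ steps on a counterexample $x$, and let $x_i$ be the unread part. The word $\mathrm{acc}(r_0)[x_0]$ is $x$, whereas $\mathrm{acc}(r_{|x|})[\lambda]$ is in $L$ exactly if $H$ accepts $x$. Binary search therefore finds an $i$ such that exactly one of $\mathrm{acc}(r_i)[x_i]$ and $\mathrm{acc}(r_{i+1})[x_{i+1}]$ is in $L$.

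Suppose that $H$ reads $a$ on side $d$ in this step. Then $x_{i+1}$ separates $\mathrm{acc}(r_i)\cdot_d a$ from $\mathrm{acc}(r_{i+1})$, and these two contexts have the same row. We add $x_{i+1}$ to $E$.

### 3.1 Correctness and running time

**Lemma 3.** *The nodes of a branch have pairwise different rows, there are fewer than $K$ of them, and the weights of their rows sum to less than $K$. Between two resets, Grow is applied at most $K^2$ times to each tree.*

*Proof.* Between two resets, rows can only split and the pool can only shrink. Thus $w(\mathrm{row}(\beta))$ does not increase for any fixed $\beta$. The cost of a node therefore remains an upper bound on the weight of its branch, and all costs are below $K$.

Costs never increase over time, and a child never costs less than its parent. When a node is inserted with cost $\gamma$, all its ancestors have cost at most $\gamma$, so their rows differ from its row. The tree is not full at that moment, which bounds the length of the branch.

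Finally, group the nodes of a tree by their rows just after the last application of Grow to it. There are at most $K$ groups. Two nodes of one group also had equal rows at all earlier times. Hence the costs successively assigned within a group are strictly decreasing, and they lie in $\{0,\dots,K-1\}$. □

**Lemma 4.** *A promotion increases the total weight of the pool by at most $4K$. If the algorithm returns the table, then the table refutes size $n$.*

*Proof.* A promotion adds at most $2K^2$ contexts, of total weight at most $K$. After this, the pool contexts whose rows occur on a given branch weigh less than $3K$ in total. Indeed, the old rounded weights contribute less than $K$, the rounding contributes less than $K$, and the new contexts contribute at most $K$. The multiplication adds the average of this quantity over the $2K$ branches. This proves the first claim.

By Lemma 3, a context with $p(\kappa)>0$ has weight below $K$ before it is multiplied. So all weights lie in $[1/(2K),2K)$.

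Suppose that a biDFA $B$ with at most $n$ states agrees with $L$ on the returned table. For a state $q$, let $\kappa_q$ be the first context added to $\Pi$ that is on the run of $B$ and reaches $q$, if there is one. By Lemma 2, it is never dropped. Consider the potential
$$\Phi=\sum_q \log\bigl(2K\cdot\mathrm{weight}(\kappa_q)\bigr),$$
summed over the states for which $\kappa_q$ has already been added. We have $0\le\Phi\le n\log(4K^2)\le R/4$.

Consider a promotion at a source $s$. Since Drop does not apply, $|s|<n$. Let $d$ be the side given by Lemma 1. The $K$ nodes chosen in $T(s,d)$ have different rows, and hence different residuals in $L(B)$. Counting the root, at most $n(n-1)+1\le K/2$ of them have a branch that avoids the run of $B$.

Each of the other branches contains a context on the run, reaching some state $q$. After step 2 of the promotion, $\kappa_q$ is defined and has the same row as this context. It follows that $\sum_q p(\kappa_q)\ge 1/4$. Since $\log(1+p)\ge p$ on $[0,1]$, each promotion increases $\Phi$ by at least $1/4$. Thus $R+1$ promotions are impossible. □

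**Lemma 5.** *Every hypothesis has at most $K(1+8R\log W)=O(n^3\log^2 n)$ states.*

*Proof.* By Lemma 4, the total weight of all rows is at most $W$. Fix one iteration of Algorithm 2. We first show that a row $r'$ belongs to at most $w(r')$ of the sets $D_\rho$.

Let $\rho_0$ be the least radius with $r'\in D_{\rho_0}$. Then $r'=\mathrm{row}(\alpha\cdot_d a)$ for a node $\alpha$ of cost at most $\rho_0-1$. Suppose that $\rho_0+w(r')\le\rho\le K$. Then $\mathrm{cost}(\alpha)+w(r')<\rho$. Since Grow does not apply, $\varphi(r')<\rho$, so $r'\in I_\rho$ and $r'\notin D_\rho$. This proves the claim.

In particular, every row in $D_\rho$ has positive weight, so step 1 of Algorithm 2 is always possible. Moreover, $V_\rho$ is at most the total weight of $D_1\cup\dots\cup D_\rho$, and so $V_K\le W$.

Put $\eta=(\log W)/(K-1)$. We claim that $|D_\rho|\le\eta V_\rho$ for some $\rho$, and hence for the chosen one. If $\eta\ge1$, take $\rho=1$. If $\eta<1$ and the claim fails, then $V_1\ge1$ and $V_\rho>(1+\eta)V_{\rho-1}$ for all $\rho\ge2$. This gives $V_K>2^{\eta(K-1)}=W$, a contradiction.

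For the chosen $\rho$, the rows in $D_1\cup\dots\cup D_\rho$ are neither finished nor pending before the iteration. Afterwards, each of them is finished or pending. These sets are therefore disjoint for different iterations, and the chosen values $V_\rho$ sum to at most $W$.

Consequently, at most $1+\eta W\le1+8R\log W$ rows are ever pending. Each iteration finishes at least one pending row, and it finishes fewer than $K$ rows altogether. □

**Theorem 1.** *Given $n\ge2$ and a teacher for any language $L$, Algorithm 1 returns either*

- *a biDFA for $L$ with $O(n^3\log^2 n)$ states, or*
- *a set of at most $|\Sigma|^2n^{O(1)}$ words that refutes size $n$ for $L$.*

*All its hypotheses have $O(n^3\log^2 n)$ states. Its running time is polynomial in $n$, $|\Sigma|$ and the length of the longest counterexample.*

*Proof.* By Lemmas 4 and 5, it remains to bound the table and the running time.

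There are at most $2K^2(R+1)$ insertions into the pool, and hence at most that many applications of Drop. A pool context has length below $n+K$, so it has at most $(n+K)^2$ subcontexts. Its shortening depends only on how the rows partition these subcontexts. This partition only becomes finer, so the shortening takes at most $(n+K)^2$ values during the execution. Thus $n^{O(1)}$ contexts are ever sources.

By Lemma 3, Grow is applied $n^{O(1)}$ times in total. Rows are needed only for subcontexts and shortenings of pool contexts, and for tree nodes and their one-letter extensions. These are $|\Sigma|n^{O(1)}$ contexts, regardless of how $E$ develops.

Every Repair and every unsuccessful Query separates two of these contexts that had equal rows. So there are $|\Sigma|n^{O(1)}$ such steps, and the same bound holds for $|E|$. This bounds the table.

A new extension is either a factor of a counterexample or fewer than $n$ letters longer than an earlier extension. The weights are rationals with denominator $(2K)^{R+2}$. Hence every step takes polynomial time. □

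The theorem makes no assumption on $L$, so it is a quantitative Myhill-Nerode theorem that mentions no centre function. If every set of $|\Sigma|^2n^{O(1)}$ words is classified correctly by some $n$-state biDFA, then a single biDFA with $O(n^3\log^2n)$ states classifies all words correctly.

**Corollary 1.** *Let $2\le n=\mathrm{size}(L)<\infty$.*

1. *$L$ can be learned in polynomial time from membership and equivalence queries, with hypotheses of $O(n^3\log^2 n)$ states.*
2. *From any biDFA for $L$, one with $O(n^3\log^2 n)$ states can be computed in polynomial time, using polynomially many equivalence tests between biDFAs.*

*Proof.* For 1., run the algorithm with parameters $2,4,8,\dots$. A refutation is impossible once the parameter reaches $n$.

For 2., do the same with whole residuals in place of rows. As in Lemma 1, a residual has the form $\{e\mid ze\in L_q\}$ or $\{e\mid ez\in L_q\}$ for a state $q$ of the input. A biDFA of polynomial size recognises it by keeping the unread part of $z$ in its state, so equivalence tests can compare residuals. No extension separates equal residuals. Hence Repair never applies and the first hypothesis is correct. □

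For the equivalence tests, one can use Zakharov's polynomial-time algorithm for deterministic biautomata [17].

## 4 Language theoretical properties

Both lower bounds come from one family of languages. Picture a run as a path through the positions $(p,q)$, where $p$ letters have been read on the left and $q$ on the right. We build a corridor around the diagonal that is closed at its far end. Inside and outside the corridor, about $2t$ bits of memory suffice, but crossing one of its walls takes $3t$ bits. The walls have doors, and looking whether a door is open means walking past the door opposite.

**Mazes.** A *maze* consists of integers $t,k\ge1$ and $0\le h\le t$, together with a circuit with levels $0,\dots,k$. Level 0 has a single gate $g_0$. Every gate on a level below $k$ is an $\wedge$-gate or an $\vee$-gate. It has a left and a right child on the next level, which may coincide. Every gate on level $k$ has a label in $\{0,1\}^h$. We put
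$$T=(k+5)t,\qquad M=T+2t,\qquad f(p)=\min(\max(p,2t),T)+2t.$$
The function $f$ is nondecreasing and at most $M$. It satisfies $f(p)>p$ for $p<M$, and $f(M)=M$.

For $1\le i\le k+3$, *round $i$* consists of the numbers $p$ with $(i+1)t\le p<(i+2)t$. For $i\le k$, its *control position* is $(i+2)t$.

The alphabet is $\{0,1,\bar0,\bar1,\#\}$. The barred letters are *marked*, and the *bits* of a word are its letters with the marks ignored. A *track* is a word without $\#$, of length between $2t$ and $M$, that has marks at control positions only.

A left track $x$ and a right track $y$ determine gates $g_0,g_1,\dots$, as far as their lengths allow. The gate $g_i$ is the left child of $g_{i-1}$ if $x$ is marked in round $i$, and the right child otherwise. Round $i$ is an *$\vee$-round* if $1\le i\le k$ and $g_{i-1}$ is an $\vee$-gate. The *door* of round $i$ on side $d$ is *open* if one of the following holds, and closed otherwise.

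- Round $i$ is an $\vee$-round in which the track of side $d$ is unmarked.
- Round $i-1$ is an $\vee$-round in which both tracks are marked.

**Definition 3 (Maze language).** Consider words
$$x\,\#\,\alpha\,z\,\beta^R\,\#\,y^R,$$
where $x$ and $y$ are tracks with the same first $2t$ bits, $\alpha,\beta\in\{0,1\}^{2t}$ and $z\in\{0,1\}^h$. Such a word is *accepted at the right wall* if all of the following hold.

1. $|y|=f(|x|)$.
2. $\beta$ consists of the last $2t$ bits of $y$, and $\alpha$ ends with the last $t$ bits of $x$. We call these $3t$ bits of $x$ and $y$ *tested*.
3. If $|x|<T$, then the right door of the round containing $|x|$ is closed, and $z$ consists of the first $h$ bits of $x$. If $|x|\ge T$, then $z$ is the label of $g_k$.

Acceptance at the left wall is defined by exchanging $(x,\alpha)$ with $(y,\beta)$ in these three conditions and using the left door. The maze language consists of the words accepted at either wall.

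Every maze language is finite. The next lemma gives the upper bounds that we need.

**Lemma 6.** *There is a constant $c$ with the following property. Let $\sigma$ assign a side to each $\vee$-gate of a maze, and let $Z$ be a set of labels. Put $\mu=1$ if every level has a single gate, and $\mu=4^k$ otherwise. Then there is a biDFA $B_{\sigma,Z}$ with at most*
$$M^c\bigl(\mu\,2^{2t+h}+|Z|\,8^t\bigr)$$
*states that can disagree with the maze language only on words with all of these properties:*

- *Read from its two ends, the word begins with two tracks of length $T$.*
- *In every $\vee$-round $i$, exactly the side $\sigma(g_{i-1})$ is marked.*
- *The label of $g_k$ is not in $Z$.*

*Proof.* The automaton counts the letters read on each side and rejects any violation of the format. It stores the marks it has seen, the first $h$ bits, and for each side a buffer of the most recent bits. Each buffer initially has capacity $t$.

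To *finish* a side means the following. The automaton raises the capacity of that buffer to $2t$ and reads on that side up to $\#$. It compares the following $2t$ letters with the buffer, and records in two flags whether the last $t$ bits and the last $2t$ bits are present and match. It then empties the buffer. Once both sides are finished, it reads $z$, evaluates Definition 3 using the flags, and rejects any further letter.

The automaton starts by reading $2t$ letters from each side alternately and checking that they agree. It then performs the rounds $i=1,\dots,k+3$. Round $i$ begins at position $((i+1)t,(i+1)t)$ and proceeds as follows.

1. Let $d=\sigma(g_{i-1})$ in an $\vee$-round, and $d=r$ otherwise. Read $t$ letters on side $d$.
2. If the door of round $i$ on side $d$ is open, *escape*: empty the other buffer, finish side $d$, and then finish the other side.
3. Otherwise, read $t$ letters on the other side.

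If $\#$ is met during a round, the automaton finishes that side and then the other one. If all rounds are completed, the position is $(T,T)$. The automaton then *gives up* and rejects if the label of $g_k$ is not in $Z$. Otherwise it keeps this label, forgets the marks and the first $h$ bits, and finishes both sides.

A flag is set only when the bits do match, so every accepted word is in the maze language. For the converse, take a word of the language. We show that no tested bit is discarded before it is compared. The tested bits of $x$ have positions above $|x|-t$ at the right wall, and above $\min(|y|,T)$ at the left wall. The same holds symmetrically for $y$.

Up to the end of the rounds, the position $(p,q)$ satisfies $|p-q|\le t$ and $p,q\le T$. A discarded bit of $x$ has position at most $p-t\le\min(|x|-t,|y|,T)$, so it is not tested.

An escape to the right in round $i$ discards the bits of $x$ up to position $p=(i+1)t\le\min(|y|,T)$. They are not tested at the left wall. At the right wall, the open door implies $|x|\ge p+t$, so they are not tested there either. Finishing a side keeps the last $2t$ bits. The cases for $y$ are symmetric. Thus the automaton is correct unless it gives up.

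If it gives up, it has not escaped. In an $\vee$-round $i$, the side $\sigma(g_{i-1})$ is then marked, since there was no escape in round $i$. The other side is unmarked, since there was no escape in round $i+1$. So the word has the three listed properties.

After all rounds have been completed, a state contains a label from $Z$ and at most $3t$ buffered bits. Every other state contains at most $2t$ buffered bits, the first $h$ bits and the marks. If every level has a single gate, the marks at the last three control positions on each side determine every door that is needed, so only these are stored. The counters, the flags and these six marks contribute a factor $M^{O(1)}$. □

**A random experiment.** For the lower bounds, let $B$ be any biDFA for the maze language, and fix a child of every $\wedge$-gate. Choose $M$ bits for each side uniformly at random, subject to the first $2t$ bits being the same on both sides. Feed these bits to $B$ as it asks for them.

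Both marks of round $i$ are fixed when the first head reads its control position. In an $\vee$-round, the side of that head is marked and the other side is not. In the other rounds, the right side is unmarked, and the left mark is set so that $g_i$ is the fixed child.

We *stop* at the first position $(p,q)$ with $q=f(p)$ or $p=f(q)$. This must happen, because $f$ is nondecreasing and bounded by $M$. There are at most $2M$ possible stopping positions. The *outcome* is the pair consisting of the stopping position and the state of $B$.

Suppose that $q=f(p)$; the other case is symmetric. Then $p<M$. Let $x$ be the first $\max(p,2t)$ letters on the left and $y$ the first $q$ letters on the right. The stop is *early* if $|x|<T$, and *late* otherwise. Its *secret* consists of the last $t$ bits of $x$, the last $2t$ bits of $y$, and a word $z$. Here $z$ is the first $h$ bits for an early stop, and the label of $g_k$ for a late one.

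**Lemma 7.** *Two executions of the experiment with the same outcome have the same secret, even if they use different children of the $\wedge$-gates. In particular, each early outcome has probability at most $2^{-3t-h}$, and each late outcome has probability at most $2^{-3t}$.*

*Proof.* Assume $q=f(p)$, and let $\kappa,\kappa'$ be the contexts read in the two executions. Let $e$ consist of the letters of $x$ after position $p$, followed by $\#\alpha z\beta^R\#$, where $\alpha,\beta,z$ match the secret of the first execution.

The word $\kappa[e]$ is accepted at the right wall. Only the door needs checking, so suppose that $|x|$ lies in round $i$. The experiment never marks both sides in one round. If round $i$ is an $\vee$-round, then the right head has read its control position and the left head has not, so the right side is marked. Hence the right door is closed.

Since the states agree, $B$ also accepts $\kappa'[e]$. The left track of this word is shorter than its right track, so it is accepted at the right wall. Its tracks share their first $2t$ bits. Therefore any letters that $e$ adds to the left track are the ones chosen in the second execution. Conditions 2 and 3 of Definition 3 now say that the secrets are equal.

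For a fixed stopping position, the $3t$ tested bits are independent and uniform. For an early stop, they are also independent of the first $h$ bits, because their positions exceed $t\ge h$. This gives the probability bounds. □

**Refutations.** We can now show that Theorem 1 must lose a polynomial factor.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is a $\delta>0$ such that, for infinitely many $n$, some finite language $L$ over five letters has both of the following properties:*

- *$\mathrm{size}(L)>n^{3/2-\varepsilon}$.*
- *Every set of words that refutes size $n$ for $L$ has at least $2^{n^\delta}$ elements.*

*Proof.* Take the maze with $h=0$ and a single gate on each level, all inner gates being $\vee$-gates. Let $L$ be its language. By Lemma 7, the experiment has at least $8^t$ outcomes, so $\mathrm{size}(L)\ge 8^t/(2M)$.

Put $n=M^c4^t$, where we take $c$ to be an integer. By Lemma 6, each of the $2^k$ automata $B_{\sigma,\emptyset}$ has at most $n$ states. A word is misclassified by at most one of them, because the marks of such a word determine $\sigma$. So a refutation needs at least $2^k$ words.

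Choose $k=\lceil2^{\gamma t}\rceil$ for a small constant $\gamma>0$. As $t$ grows,
$$\log n=(2+c\gamma+o(1))t,\qquad \log\mathrm{size}(L)\ge(3-\gamma-o(1))t.$$
The theorem follows for sufficiently small $\gamma$, with $\delta=\gamma/3$. □

**Corollary 2.** *Let $\varepsilon,\delta,n,L$ be as in Theorem 2, with $n$ large, and put $N=\mathrm{size}(L)$.*

1. *Suppose that a deterministic learner uses only biDFAs with at most $n^{3/2-\varepsilon}$ states as hypotheses on targets with at most $n$ states. Then it needs at least $2^{n^\delta}$ membership and equivalence queries on one of these targets.*
2. *A test suite that separates a globally minimal biDFA for $L$ from every inequivalent biDFA with at most as many states has $2^{N^{\Omega(1)}}$ words.*
3. *If a smallest biDFA consistent with a labelled sample of $L$ recognises $L$, then the sample has $2^{N^{\Omega(1)}}$ words.*

*Proof.* For 1., count the final output as an equivalence query, and answer all queries according to $L$. No hypothesis recognises $L$, so there is always a counterexample. Every answer concerns a single word. After fewer than $2^{n^\delta}$ answers, some biDFA with at most $n$ states is consistent with all of them, and it has not been learned.

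For 2. and 3., note that $N>n$, so the set of words in question refutes size $n$. As $L$ has no refutation of polynomial size, Theorem 1 gives $N=O(n^3\log^2n)$. Hence $2^{n^\delta}=2^{N^{\Omega(1)}}$. □

Part 1 holds regardless of computation time. It also holds when counterexamples are shortest, and these have length polynomial in $n$, since the words of $L$ have length $O(M)$. Part 2 shows that the shared centre function in the W-method of [5] cannot be dropped, even when no extra states are allowed.

**Minimisation.** Mazes with a nontrivial circuit show that good centre functions are hard to find even when the language is completely known. We use the following result of Dinur and Safra [6]. For every $\varepsilon>0$, given a monotone formula of depth three and size $S$, it is NP-hard to approximate the least number of true variables in a satisfying assignment within a factor $2^{(\log S)^{1-\varepsilon}}$.

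**Theorem 3.** *For every $\varepsilon>0$, given an $m$-state DFA for a finite language $L$ over five letters, it is NP-hard to approximate $\mathrm{size}(L)$ within a factor $2^{(\log m)^{1-\varepsilon}}$.*

*Proof.* Take a monotone formula of depth three and size $S$ with optimum $a\ge1$. Replace each gate by a balanced binary tree and pad with duplicates. This gives an equivalent complete binary formula of depth $k=O(\log S)$. Label each leaf with the name of its variable, written with $h=k$ bits, and put $t=3k$. Let $L$ be the maze language. We claim that
$$\frac{a\,8^t}{4M}\ \le\ \mathrm{size}(L)\ \le\ 2M^c\,a\,8^t.\tag{1}$$

For the upper bound, let $Z$ be an optimal set of true variables, and let $\sigma$ select a true child of every true $\vee$-gate. If exactly the selected side is marked in every $\vee$-round, then all of $g_0,\dots,g_k$ are true. So the label of $g_k$ is in $Z$, and $B_{\sigma,Z}$ makes no mistake. The bound follows from Lemma 6, since $4^k2^{2t+k}=8^t$.

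For the lower bound, let $B$ be a biDFA for $L$ with $b$ states. Since $a\le2^h$, we may assume $b\le2^{3t+h}/(4M)$. There are at most $2Mb$ outcomes. By Lemma 7, the stop is late with probability at least $1/2$, whichever children of the $\wedge$-gates are fixed. Also by Lemma 7, each late outcome determines a variable. Call a variable *heavy* if at least $8^t/2$ outcomes determine it. There are at most $4Mb/8^t$ heavy variables, so it suffices to show that they satisfy the formula.

Suppose that they do not, and fix a false child of every false $\wedge$-gate. Then the leaf reached in the experiment is never heavy.

Consider the first moment at which both heads have read at least $(k+2)t$ letters. It precedes every late stop. At this moment the leaf is determined, and neither head has read more than $f((k+2)t)=T-t$ letters. By averaging, there is a history up to this moment after which the stop is late with probability at least $1/2$.

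The tested bits of a late stop have positions above $T-t$, so they are independent of this history. Each late outcome thus has conditional probability at most $8^{-t}$. It follows that the leaf of this history is heavy, a contradiction. This proves (1).

It remains to construct a DFA for $L$. Reading from left to right, it stores $\alpha$, $z$ and $\beta$. For each of $x$ and $y^R$, it stores the length, the first $2t$ bits, the last $2t$ bits and the positions of the marks. It rejects as soon as a track is longer than $M$ or has two marks at positions that differ modulo $t$. This information decides Definition 3 and takes $O(k)$ bits. So the DFA has $m=S^{O(1)}$ states and can be built in polynomial time.

Since $M=O(\log^2S)$, the two bounds in (1) differ by a polylogarithmic factor. An approximation of $\mathrm{size}(L)$ within $2^{(\log m)^{1-\varepsilon}}$ therefore approximates $a$ within $2^{(\log S)^{1-\varepsilon/2}}$ for large $S$, where we may assume $\varepsilon<1$. □

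## 5 Discussion

We have shown that the Myhill-Nerode theory of biDFAs can do without a centre function, at the price of a polynomial increase in size, and that this price has to be paid. Polynomially many words determine the size of a biDFA up to a polynomial, and orientations with a matching guarantee can be found efficiently. On the other hand, the hypothesis sizes of $L^*$ and the test suites of the W-method do not survive the loss of the centre oracle. Unless P = NP, no efficient centre heuristic comes within a constant or polylogarithmic factor of the optimum, even on finite languages.

We have not determined the exact exponent, which lies between $3/2$ and $3$. Our upper bound multiplies $O(n\log^2n)$ explorations by the $O(n^2)$ residuals of Lemma 1, and it would improve if these explorations could not all be large at once. We have also made no attempt to optimise the running time of Algorithm 1, whose degree is high. Finally, the lower bounds use carefully constructed languages, and it remains open which natural subclasses of biDFAs admit small complete test suites.
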